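# The Price of Down-Link Delays in Multi-Agent Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ agents that solve a stochastic approximation (SA) problem through a central server, in the model introduced for `DASA`. Each agent evaluates the operator at the latest parameter it holds, along its own independent Markov chain. That model assumes instantaneous broadcasts, and we ask what is lost without them. For arbitrary per-agent bounds on the average up-link and down-link delays, with delays independent of the data, we prove an iteration lower bound for all servers in sufficiently high dimension. An algorithm that does not know the delays matches it, up to a factor $\log(1/\varepsilon)$ and an additive burn-in $\kappa^2\tau\log(1/\varepsilon)$. Here $\varepsilon$ is the target mean-square error, $\kappa$ the condition number and $\tau$ the mixing time. Within this precision, a common down-link delay $d$ has only an additive cost if sampling is i.i.d. or all agents are equally delayed. In general it can multiply the complexity by $\min\{d,\tau,\kappa\}$, and this is the worst possible factor.

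## I. Introduction

Parallel agents can speed up SA even when their observations are Markovian [1]. Building on the single-agent analysis in [2], Dal Fabbro et al. [3] proposed `DASA` to retain this speedup under asynchronous up-link delays. Their algorithm discards the staler half of the agents at each iteration, and its stated error is of order $\tau_{avg}\tau/(NT)$, where $\tau_{avg}$ is the average delay. They assume that broadcasts arrive instantly, and they expect this assumption to be removable. This raises two questions: what is the best rate for a given network, and does it survive a delayed down-link?

For optimization with i.i.d. samples, Tyurin and Richtárik [4] determined the optimal time complexity with workers of unequal speeds, and Attia et al. [5] obtained rates governed by delay quantiles. Both use mini-batches that ignore stale gradients. For a single Markov chain, Beznosikov et al. [6] proved upper and lower bounds that are linear in the mixing time. Novoselov et al. [7] proved lower bounds combining depth and sample size for federated variational inequalities with i.i.d. noise. Their hard oracles reveal progress through rare, rescaled responses, so the sampled operators do not share the Lipschitz constant of their mean, as [3] requires. To our knowledge, no matching bounds were known for Markovian sampling with unequal delays in both directions.

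**Contributions:** We characterize the iteration complexity for every profile of average delays, up to the logarithm and burn-in stated above. It is the sum of two terms. In the first, which accounts for sequential progress, the mixing time is *capped by each agent's down-link delay*. In the second, which accounts for statistical accuracy, the full mixing time appears, but much slower agents can contribute. A fast down-link therefore lets the server pass the cost of mixing to the stragglers, and a slow one prevents this.

The main technical ingredient is a hard operator whose root must be learned one direction at a time, although the noise is bounded and additive.

## II. Problem Setting and `AISA`

We seek the root $\theta^*\in\mathbb R^m$ of $\bar g(\theta)=\mathbb E_{o\sim\pi}[g(\theta,o)]$. Agent $i$ observes a process $\{o_{i,t}\}_{t\ge0}$ with stationary law $\pi$.

**Distributed SA with two-way delays.** Each iteration $k=1,\dots,T$ has three steps.

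1. The server broadcasts $\theta_k$.
2. Agent $i$ computes $g_{i,k}=g(\theta_{s_{i,k}},o_{i,k})$. Here $s_{i,k}\le k$ indexes the newest broadcast it has received, so it is nondecreasing in $k$.
3. From each agent $i$, the server receives $g_{i,t}$ for some $t=t_{i,k}\in\{0,\dots,k\}$, with the time stamps $t$ and $s_{i,t}$.

We put $s_{i,t}=0$ before any broadcast has arrived, and such messages are empty. The server may be randomized, and it outputs $\theta_{T+1}$.

The *schedule* $(s_{i,k},t_{i,k})$ is fixed in advance. For positive integers $h_i,d_i$, it has *profile* $(h_i,d_i)_{i\le N}$ if

$$\frac1T\sum_{k=1}^T(k-t_{i,k})\le h_i,\qquad \frac1T\sum_{k=1}^T(k-s_{i,k})\le d_i .$$

The setting of [3] is $s_{i,k}=k$, which is covered by $d_i=1$.

**`AISA`:** Our algorithm, Anchored Interleaved SA, works in *windows* $(t_0,t_0+\ell]$. A *record* is a pair $(i,t)$ whose message arrives in the window, with $s_{i,t}>t_0$ and $t>t_0+\tau$. For a probability vector $\lambda$ on the records, define:

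- $\omega_1$, the largest mass of one agent on $\tau$ consecutive sampling times;
- $\omega_2$, the largest mass of one agent on one broadcast index;
- $\omega_3$, the largest total mass on one broadcast index.

A *plain* window at $y$ broadcasts $y$ throughout and returns $\sum\lambda_{i,t}g_{i,t}$. An *interleaved* window at $y$ also uses an anchor $a$ and an estimate $v$ of $\bar g(a)$. It draws independent fair signs $\zeta_s$, broadcasts $\theta_s=y$ if $\zeta_s=1$ and $\theta_s=a$ otherwise, and returns

$$v+2\sum\lambda_{i,t}\,\zeta_{s_{i,t}}\,(g_{i,t}-v).\tag{1}$$

Let $\nu$ be a small universal constant. There are two kinds of call.

- An *anchor call* tries plain windows of lengths $1,2,4,\dots$ until some $\lambda$ has $\omega_1\le\nu\varepsilon/\kappa^2$.
- An *inner call* tries one plain and one interleaved window of each length $1,2,4,\dots$. It accepts a plain window if some $\lambda$ has $\omega_1\le\nu\varepsilon/\kappa$. It accepts an interleaved window if some $\lambda$ has $\omega_2\le\nu\varepsilon/\kappa$ and $\omega_1,\omega_3\le\nu/\kappa$.

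These are linear feasibility problems that involve only time stamps. With a fixed rule for choosing $\lambda$, all windows and weights are deterministic.

Write $\hat g(y)$ for the result of an inner call at $y$, and $\Pi_1$ for projection onto the unit ball. Starting from $x=0$, `AISA` runs $\lceil\log_4(2/\varepsilon)\rceil$ epochs. Each epoch sets $a=x$, obtains $v$ from an anchor call at $a$, and repeats $\lceil20\kappa\rceil$ times

$$y=\Pi_1\big(x+\tfrac14\hat g(x)\big),\qquad x\leftarrow\Pi_1\big(x+\tfrac14\hat g(y)\big).\tag{2}$$

The output is the final $x$.

The update is an anchored extragradient step, as in variance-reduced methods [8], [9]. Those methods evaluate one sample at two points, which this protocol does not allow. Instead, the signs in (1) decorrelate the noise that is common to $y$ and $a$. Prokhorov et al. [10] used random queries in a similar way against Markovian noise in zeroth-order optimization.

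## III. Complexity Analysis

We use the assumptions of [3], rescaled so that the Lipschitz constant and the noise scale equal one. Thus $\kappa=L/\mu\ge1$ in the notation of [3].

**Assumption 1.** $\bar g(\theta^*)=0$, $\|\theta^*\|\le1$, and $\langle\theta-\theta^*,\bar g(\theta)\rangle\le-\|\theta-\theta^*\|^2/\kappa$ for all $\theta$.

**Assumption 2.** Each $g(\cdot,o)$ is $1$-Lipschitz, and $\|g(\theta,o)\|\le\|\theta\|+1$.

**Assumption 3.** The agents' processes are mutually independent, finite, irreducible and aperiodic Markov chains. For an integer $\tau\ge1$ and $\beta=\varepsilon/\kappa$,

$$\|\mathbb E[g(\theta,o_{i,t})\mid o_{i,\bar t}]-\bar g(\theta)\|\le\beta(\|\theta\|+1)\quad\text{whenever }t-\bar t\ge\tau .$$

This is the mixing time of [3], with $\beta$ in place of the squared step size. The bound in [3] reaches accuracy $\varepsilon$ only if that squared step size is $O(\beta)$.

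**Definition 1.** For real $t>0$, let

$$n_1(t)=\sum_{i:\,h_i+d_i\le t}\frac{t}{h_i+\min\{d_i,\tau\}},\qquad n_2(t)=\sum_{i:\,h_i+d_i\le t}\frac{t}{h_i+\tau},$$

and set

$$T_1=\min\{t:n_1(t)\ge\kappa/\varepsilon\},\qquad T_2=\min\{t\ge\tau:n_2(t)\ge\kappa^2/\varepsilon\},\qquad \Gamma=\kappa T_1+T_2 .$$

Note that $T_1\le T_2$, and that $n_1(t)/t$ and $n_2(t)/t$ are nondecreasing. Throughout, $c,C,\varepsilon_0$ are positive universal constants and $0<\varepsilon\le\varepsilon_0$.

**Theorem 1.** *Fix a profile and a horizon $T$. There is a schedule with this profile, in which $s_{i,k}=k$ whenever $d_i=1$, such that the following hold.*

*(a) If $T<c\,\Gamma$, then in a suitable dimension every server has $\mathbb E\|\theta_{T+1}-\theta^*\|^2>\varepsilon$ on some instance satisfying Assumptions 1–3. This holds even if the server knows the schedule.*

*(b) If $\kappa\ge10^4$ and $T<c\,\kappa T_1/\log^2(2\tau)$, the same conclusion holds with chains that are also stationary and, from every state, are within total variation $e^{-t/\tau}$ of $\pi$ after $t$ steps.*

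**Theorem 2.** *Under Assumptions 1–3, if*

$$T\ge C\,(\Gamma+\kappa^2\tau)\log(1/\varepsilon),$$

*then on every schedule with the given profile, `AISA` finishes within $T$ iterations and has mean-square error at most $\varepsilon$. It needs to know only $\kappa$, $\tau$ and $\varepsilon$.*

**Corollary 1.** *Let $d_i=d$ for all $i$, and write $\Gamma(d)$ for $\Gamma$.*

*(i) For all up-link delays, $\Gamma(d)\le2\min\{d,\tau,\kappa\}\,\Gamma(1)+2\kappa d$.*

*(ii) If all $h_i=h$, then $\Gamma(d)=\Theta\big(\kappa(h+d)+\tau+(h+\tau)\kappa^2/(N\varepsilon)\big)$.*

*(iii) Let $d,\tau\le1/\varepsilon$ and $Q=\lceil\kappa^2/\varepsilon\rceil$. Take one agent with $h_i=1$ and $Q$ agents with $h_i=Q$. Up to a factor $O(\log(1/\varepsilon))$, the optimal number of iterations is*

$$\min\{d,\tau,\kappa\}\cdot\kappa^2/\varepsilon .$$

**Main Takeaways:** The two theorems agree up to one logarithm whenever $\Gamma\ge\kappa^2\tau$. The burn-in $\kappa^2\tau\log(1/\varepsilon)$ is already required by the bound in [3] when there are no delays.

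*Effect of Down-Link Delays.* By (i) with $\tau=1$ and by (ii), the down-link assumption can be removed at additive cost $\kappa d$ under i.i.d. sampling or equal delays. By (iii), this fails in general. There the down-link delay can be far smaller than the up-link delay of all agents but one, and it still multiplies the complexity. Theorem 1(b) shows that, up to logarithms, the effect persists for chains that mix rapidly in total variation.

*Role of the Stragglers.* In (iii) with $d=1$, the complexity does not depend on $\tau$. Yet by Theorem 1, the fast agent alone needs $\Omega(\tau\kappa^2/\varepsilon)$ iterations, and the stragglers alone need $\Omega(\kappa^3/\varepsilon)$. The stragglers supply the anchor estimate, and the fast agent supplies the corrections (1). A slow down-link limits how often the fast agent can switch between the two points.

*Comparison with `DASA`.* At least half of the agents admit $h_i\le2\tau_{avg}+1$. In the setting of [3], Theorem 2 therefore gives

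$$O\Big(\Big[\kappa\tau_{avg}+\kappa^2\tau+\frac{(\tau_{avg}+\tau)\kappa^2}{N\varepsilon}\Big]\log\frac1\varepsilon\Big)$$

iterations. The bound stated in [3] needs at least order $(\tau_{avg}+1)\tau\kappa^2(1+\frac1{N\varepsilon})\log\frac1\varepsilon$. Our proofs do not use that bound.

## IV. Proof of Theorem 1

**Outline of the Analysis:** The root is a sum of order $\kappa$ hidden orthogonal directions. Random rotations and flat regions are standard tools for hiding such directions [11], [12]. Additive noise creates a further difficulty, because a long step could amplify a weak estimate of one direction and expose the next. We prevent this by revealing the next direction only near a hidden cube. Each direction then requires order $\kappa/\varepsilon$ observations. Finally, we freeze the noise between down-link updates and count the observations that remain.

**Auxiliary Lemmas.** Let $K\ge2$, let $u_1,\dots,u_K\in\mathbb R^m$ be orthonormal, and put $x^*=\sum_iu_i$ and $\delta=1/(40K)$. Write $[r]=\min\{1,\max\{0,r\}\}$ and $x_i=\langle u_i,x\rangle$. Define

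$$q_i=\Big[\frac{x_i-\delta}{1-\delta}\Big],\qquad \phi_0=1,\qquad\phi_i=\min_{l\le i}\,[2x_l-1].$$

Let $\Pi$ be projection onto the ball of radius $5\sqrt K$. For $0\le j\le K$, set

$$S_j(x)=\sum_{i\le j}q_iu_i,\qquad R_j(x)=\sum_{i\le j}(\phi_{i-1}-\phi_i)u_i,$$

$$F_j(x)=S_j(x)+\big[2-\|x-S_j(x)\|\big]R_j(x),\qquad G_j(x)=F_j(\Pi x)-x .$$

The map $G_j$ depends only on $u_1,\dots,u_j$.

**Lemma 1.**

1. *$G_K$ is $8$-Lipschitz, $G_K(x^*)=0$, $\|G_K(0)\|=1$, and $\|G_j(x)-G_{j-1}(x)\|\le3$ for all $x$.*
2. *$\langle G_K(x),x^*-x\rangle\ge\|x-x^*\|^2/(20K)$ for all $x$.*
3. *Let $1\le j<K$. Suppose that $\langle u_i,\Pi x\rangle\le\delta$ for all $i>j$, and that $G_K(x)\ne G_j(x)$. Then the component $x^\perp$ of $\Pi x$ orthogonal to $u_1,\dots,u_{j-1}$ satisfies*

$$\|x^\perp\|\le3,\qquad\langle x^\perp,u_j\rangle>1/2.\tag{3}$$

*Proof.* (1) The coefficients of $R_j$ are nonnegative and sum to at most one, so $\|R_j\|\le1$. This gives the bound on $G_j-G_{j-1}$. Direct substitution gives $G_K(x^*)=0$ and $G_K(0)=u_1$.

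The map from $([2x_i-1])_i$ to $(\phi_{i-1}-\phi_i)_i$ is continuous and piecewise affine. On each piece, its nonzero entries are differences of consecutive record minima, so it is $2$-Lipschitz. Hence $R_K$ is $4$-Lipschitz. Coordinatewise, $S_K$ is $2$-Lipschitz and $x-S_K(x)$ is $1$-Lipschitz. Thus $F_K$ has Lipschitz constant at most $2+1+4=7$.

(2) Put $e=x^*-x$. If $\|x\|>5\sqrt K$, then $\|F_K(\Pi x)-x^*\|\le2\sqrt K\le\|e\|/2$, which suffices.

Otherwise, let $\rho$ be the distance from $x$ to the cube $\{\sum_i c_iu_i:c\in[0,1]^K\}$. If $x_i\notin[0,1]$, then $(q_i-x_i)(1-x_i)$ is at least the squared distance from $x_i$ to $[0,1]$. If $x_i\in[0,1]$, it is at least $-2\delta(1-x_i)^2$. Adding the component orthogonal to all $u_i$ gives

$$\langle S_K(x)-x,e\rangle\ge\rho^2-2\delta\|e\|^2.\tag{4}$$

Whenever $\phi_i<\phi_{i-1}$, we have $1-x_i\ge(1-\phi_i)/2$. Comparing the sum with an integral,

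$$\langle R_K(x),e\rangle\ge\tfrac12\sum_i(\phi_{i-1}-\phi_i)(1-\phi_i)\ge\tfrac14(1-\phi_K)^2.\tag{5}$$

Since $[x_i]\ge\phi_K$ for all $i$, we also have $\|e\|^2\le2\rho^2+2K(1-\phi_K)^2$.

If $\rho\le1/2$, then $\|x-S_K(x)\|\le\rho+\delta\sqrt K\le1$. The cutoff in $F_K$ then equals one, and (4) and (5) sum to at least $(\frac1{8K}-2\delta)\|e\|^2$. If $\rho>1/2$, then $\|e\|^2\le10K\rho^2$. Since (5) is nonnegative, (4) gives at least $(\frac1{10K}-2\delta)\|e\|^2$. Both bounds are at least $\|e\|^2/(20K)$.

(3) At $\Pi x$ we have $S_K=S_j$ and $R_K-R_j=\phi_ju_{j+1}$. A difference between $G_K$ and $G_j$ therefore requires $\phi_j>0$ and $\|\Pi x-S_j(\Pi x)\|<2$. These imply (3). ∎

For $\kappa\ge320$, set

$$K=\lfloor\kappa/160\rfloor,\qquad b=2\sqrt{\varepsilon/K},\qquad\bar g_j(\theta)=\tfrac b8G_j(\theta/b),\qquad\bar g=\bar g_K .$$

By Lemma 1, $\bar g$ satisfies Assumption 1 with $\theta^*=bx^*$. Moreover, $\bar g+z$ satisfies Assumption 2 whenever $\|z\|\le1/2$.

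Consider a *Gaussian experiment* in which $(u_i)$ is a uniformly random orthonormal frame. On a fixed timetable, the server receives observations $\bar g(\theta_s)+z$ of its past broadcasts, with independent $z\sim\mathcal N(0,\varsigma^2I/m)$. An observation is *internal* to an interval of iterations if $s$ lies in the interval and the observation arrives before the interval's last broadcast.

**Lemma 2.** *Suppose $\{1,\dots,T+1\}$ is divided into at most $K/2$ intervals, called stages, each with at most $n_0=\varsigma^2K/(200\varepsilon)$ internal observations. Then $\|\theta_{T+1}-\theta^*\|^2\ge1.9\,\varepsilon$ with probability $1-o(1)$ as $m\to\infty$, uniformly over servers and timetables.*

*Proof.* Condition on the server's randomness and take $m\ge2K$. We use the spherical cap bound [13, Lemma 2.2]: a uniform unit vector in $\mathbb R^n$ has inner product at least $r$ with a fixed unit vector with probability at most $e^{-nr^2/2}$.

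Define the *ideal* experiment by answering broadcasts of stage $j$ with $\bar g_j$ in place of $\bar g$. Let $\theta$ be a broadcast of stage $j$ in this experiment, and put $x=\theta/b$.

First, $x$ depends on the frame only through $u_1,\dots,u_j$. Given these vectors, each later $u_i$ is uniform on the unit sphere of their orthogonal complement. Since $\|\Pi x\|\le5\sqrt K$, the event $\langle u_i,\Pi x\rangle>\delta$ has probability $o(1)$ for each $i>j$.

Next, we bound the probability of (3). Form a reference experiment from the ideal one by answering stage $j$ with $\bar g_{j-1}$. There $x$ is independent of $u_j$ given $u_1,\dots,u_{j-1}$, so (3) has probability at most $e^{-m/144}$.

Up to the last broadcast of stage $j$, the two experiments differ in at most $n_0$ Gaussian means, each by at most $3b/8$. By successive conditioning, their likelihood ratio has second moment at most

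$$\exp\big(n_0(3b/8)^2m/\varsigma^2\big)=e^{9m/3200}.$$

Since $9/3200<1/144$, the Cauchy–Schwarz inequality shows that (3) has probability $o(1)$ in the ideal experiment.

Take a union bound and apply Lemma 1(3). With probability $1-o(1)$, every ideal answer equals the true answer, so the ideal and true experiments coincide. On this event, at least $K/2$ coordinates of $\Pi(\theta_{T+1}/b)$ are at most $\delta$. Projection does not increase the distance to $x^*$, so the squared error is at least $b^2(K/2)(1-\delta)^2\ge1.9\,\varepsilon$. ∎

**Conclusion of the proof.**

*The schedule.* For an integer $n\ge1$, let $\tilde n$ be the largest power of two not exceeding $\lceil n/2\rceil$. Then $\tilde n>n/4$ and $2\tilde n-2<n$. Put $H_i=\tilde h_i$, $D_i=\tilde d_i$, $P=\tilde\tau$ and $p_i=\min\{D_i,P\}$. Define

$$t_{i,k}=\max\Big\{0,\,H_i\Big\lfloor\frac{k-H_i+1}{H_i}\Big\rfloor\Big\},\qquad s_{i,t}=\max\Big\{0,\,D_i\Big\lfloor\frac t{D_i}\Big\rfloor-D_i+1\Big\}.$$

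This schedule has the required profile. Only samples at multiples of $H_i$ are delivered, and the agent's parameter changes only at multiples of $D_i$. Every reply arrives at least $H_i+D_i-2$ iterations after its broadcast.

*The chains for (a).* A state is $(p,r,z)$ with $1\le r\le p\le\tau$. If $r>1$, then $r$ decreases by one. If $r=1$, then:

- the value $z$ is redrawn from a fixed finitely supported law;
- with probability $1/(100NT)$, the period $p$ is redrawn uniformly from $\{1,\dots,\tau\}$;
- the counter $r$ is reset to $p$.

This chain is irreducible and aperiodic. It redraws $z$ within $\tau$ steps from any state, so the inequality in Assumption 3 holds with zero bias. Start each agent with $r=p$. With probability at least $0.99$, independently of the values, no period is redrawn by time $T$. We condition on this event, on which $z$ is redrawn exactly at the multiples of $p$.

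*The term $\kappa T_1$.* Let $\kappa\ge320$ and give agent $i$ period $p_i$. Draw a list of $J$ independent $\mathcal N(0,I/(16m))$ vectors, and let a redraw choose a uniform entry with a uniform sign. Put

$$g(\theta,o)=\bar g(\theta)+z\,\mathbf 1\{\|z\|\le1/2\}.\tag{6}$$

By symmetry the noise has mean zero, so every frame and list gives a valid instance. For large $m$ and $J$, with probability $1-o(1)$, no entry is drawn twice and no drawn value is truncated. Averaged over the list, the values can therefore be coupled with independent Gaussians.

On each aligned block of $p_i$ sampling times, both the parameter and the noise of agent $i$ are constant, because $p_i$ divides $D_i$. Messages from the initial block are empty. Hence only the samples at positive multiples of $V_i=\max\{H_i,p_i\}$ carry new information. They form a Gaussian experiment with $\varsigma=1/4$.

Use stages of length $\ell$. Agent $i$ has internal observations only if $H_i+D_i\le\ell$, and then it has at most $2\ell/V_i$ of them. Since $V_i>(h_i+\min\{d_i,\tau\})/8$, the number in a stage is at most

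$$4n_1(4\ell)\le\frac{16\ell}{T_1}\cdot\frac\kappa\varepsilon\qquad\text{if }4\ell<T_1.\tag{7}$$

Choose $\ell=\lceil c_1T_1\rceil$ with $c_1$ a small constant. If $\ell=1$, there are no internal observations. Otherwise $\ell\le2c_1T_1$, and (7) is at most $n_0$.

If $T<\lfloor K/2\rfloor\ell$, Lemma 2 gives expected squared error at least $1.9\,\varepsilon\,(0.99-o(1))>\varepsilon$. Some fixed frame and list attain at least this average. This proves the bound $\Omega(\kappa T_1)$.

*The term $T_2$.* Take $m=1$ and $g(\theta,o)=-\theta/\kappa+z$, where $z\in\{-1,1\}$ has mean $\pm\gamma$ and $\gamma=2\sqrt\varepsilon/\kappa\le1/2$. The two possible roots are $\pm2\sqrt\varepsilon$. Every agent starts with period $P$ and value $1$. Let $T\le T_2/4800$.

If $T_2=\tau$, then $T<P$ and no redrawn value is observed. Otherwise, an agent that replies by time $T$ has $h_i+d_i\le8T$ and reveals at most $T/\max\{H_i,P\}$ redrawn values. Their total number is at most

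$$n_2(8T)\le\frac{8T}{T_2}\cdot\frac{\kappa^2}\varepsilon .$$

Each value contributes Kullback–Leibler divergence at most $3\gamma^2$, so the total is at most $1/50$. By Pinsker's inequality, the two transcripts are within total variation $0.1$. For one of the two roots, the expected squared error is therefore at least $4\varepsilon\cdot0.45\cdot0.99>\varepsilon$.

For $\kappa<320$ we have $\kappa T_1\le320\,T_2$. The two bounds together prove (a).

*Part (b).* Let $\Lambda=1+\log_2P$. A state now consists of a phase $r\in\{0,\dots,P-1\}$ and values $z_0,\dots,z_{\Lambda-1}$. The phase is reset to zero with probability $1/P$, and otherwise increases by one modulo $P$. Then $z_l$ is redrawn if $2^l$ divides the new phase. Draw the values from a signed Gaussian list as above, with $\varsigma^2=1/(16\Lambda)$, and use (6) with $z=\sum_lz_l$.

This chain is irreducible and aperiodic. A reset erases the state, which gives the total variation bound. All values are redrawn within $P$ steps, which gives Assumption 3. Start the chains in stationarity, condition on all phases, and couple the values with Gaussians as before.

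If $H_i\ge p_i$, reveal to the server all of agent $i$'s values other than those of $z_0$. Each message is then one Gaussian observation.

If $H_i<p_i$, consider an aligned block of $p_i$ sampling times that contains $n$ resets. It consists of at most $n+2$ runs of consecutive phases. Each run is a disjoint union of at most $2\Lambda$ dyadic intervals, and each such interval $B$ is the whole lifetime of one value $z_B$. When the block's first message arrives, reveal $\bar g(\theta_s)+z_B$ for these intervals. Reveal all other values at the outset. The actual messages can be computed from this information.

Thus each observation counted in (7) is replaced by at most $6\Lambda$ Gaussian observations in expectation. With $\ell=\lceil c_2T_1/\Lambda^2\rceil$ and $c_2$ small, the number $X$ of internal observations of a stage has $\mathbb EX\le n_0$.

Cut each stage greedily into maximal intervals with at most $n_0$ internal observations. The union of two consecutive intervals has more than $n_0$, so there are at most $1+2X/n_0$ intervals. If $T<\lfloor K/60\rfloor\ell$, Markov's inequality shows that their total number is at most $K/2$ with probability at least $0.9$. Lemma 2 then gives expected squared error above $\varepsilon$. ∎

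## V. Proof of Theorem 2

**Outline of the Analysis:** We first bound the bias and second moment of each call. We then bound the time spent in calls, using only the average delays. The contraction of (2) completes the proof.

**Auxiliary Lemmas.** Fix an accepted window $(t_0,t_0+\ell]$. Let $\mathcal F$ contain all chain states and signs up to $t_0$, and put $\xi(\theta,o)=g(\theta,o)-\bar g(\theta)$. On the unit ball, $\xi$ is $2$-Lipschitz, has norm at most $4$, and has conditional bias at most $2\beta$ at lags of $\tau$ or more.

**Lemma 3.** *Let $f$ be an $\mathcal F$-measurable function with $\|f\|\le M$ and $\|\mathbb E[f(o_{i,t})\mid o_{i,\bar t}]\|\le B$ for $t-\bar t\ge\tau$, where $f$ is held fixed in the expectation. Then $U=\sum\lambda_{i,t}f(o_{i,t})$ satisfies*

$$\|\mathbb E[U\mid\mathcal F]\|\le B,\qquad\mathbb E[\|U\|^2\mid\mathcal F]\le4M^2\omega_1+2B^2 .$$

*Proof.* The first bound holds because records have $t>t_0+\tau$.

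For $q\ge1$, let $U_{i,q}$ be agent $i$'s part of the sum over $t\in(t_0+q\tau,t_0+(q+1)\tau]$. Subtract from it its conditional mean given $\mathcal F$ and all chains up to time $t_0+(q-1)\tau$. The subtracted terms have total norm at most $B$.

Centered terms whose indices $q$ have the same parity are orthogonal. For different $q$ this follows by conditioning, and for equal $q$ from independence of the agents. Their second moments sum to at most $M^2\omega_1$. Applying $\|p+p'\|^2\le2\|p\|^2+2\|p'\|^2$ twice finishes the proof. ∎

**Lemma 4.** *If $\nu$ is small enough and $\varepsilon\le\nu$, the error $e=\hat g(y)-\bar g(y)$ of every inner call satisfies*

$$\mathbb E\big\|\mathbb E[e\mid\mathcal F]\big\|^2\le\frac{\varepsilon}{100\kappa^2},\qquad\mathbb E\|e\|^2\le\frac{\varepsilon+\mathbb E\|y-a\|^2}{100\kappa}.$$

*Proof.* We have $\beta^2\le\nu\varepsilon/\kappa^2$. By Lemma 3, a plain window has bias at most $2\beta$ and mean-square error at most $64\omega_1+8\beta^2$. This settles plain inner calls. It also shows that $e_a=v-\bar g(a)$ satisfies $\mathbb E\|e_a\|^2\le72\nu\varepsilon/\kappa^2$.

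For an interleaved window, checking both signs gives

$$2\zeta_s\big(g(\theta_s,o)-v\big)=g(y,o)-g(a,o)+\zeta_s\big(g(y,o)+g(a,o)-2v\big).$$

Hence $e=e_a+E_1+E_2+E_3$, where

$$\begin{aligned}E_1&=\textstyle\sum\lambda_{i,t}\big(\xi(y,o_{i,t})-\xi(a,o_{i,t})\big),\\E_2&=\textstyle\sum\lambda_{i,t}\zeta_{s_{i,t}}\big(\xi(y,o_{i,t})+\xi(a,o_{i,t})\big),\\E_3&=\textstyle\big(\sum\lambda_{i,t}\zeta_{s_{i,t}}\big)\big(\bar g(y)-\bar g(a)-2e_a\big).\end{aligned}$$

Condition on $\mathcal F$. By Lemma 3, $E_1$ has bias at most $4\beta$ and second moment at most $16\omega_1\|y-a\|^2+32\beta^2$.

The signs are independent of the chains. Thus $E_2$ and $E_3$ have mean zero, and their terms with different broadcast indices are orthogonal. Within one broadcast index, the agents are independent. It follows that

$$\mathbb E[\|E_2\|^2\mid\mathcal F]\le64\omega_2+16\beta^2,\qquad\mathbb E[\|E_3\|^2\mid\mathcal F]\le\omega_3\big(\|y-a\|+2\|e_a\|\big)^2 .$$

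The acceptance conditions give both claims with $O(\nu)$ in place of $1/100$. ∎

**Lemma 5.** *Under the condition on $T$ in Theorem 2, `AISA` finishes within $T$ iterations.*

*Proof.* Let $A=512$. Call agent $i$ *timely* at iteration $k$ if

$$k-t_{i,k}\le Ah_i\qquad\text{and}\qquad k-s_{i,t_{i,k}}\le A(h_i+d_i).$$

The first condition fails at most $T/A$ times. If only the second fails, monotonicity of $s_{i,\cdot}$ gives $t'-s_{i,t'}>Ad_i$ at $t'=k-Ah_i\ge1$. This also happens at most $T/A$ times.

For each kind of call, choose a length $\ell_*\ge\tau$ and weights $w_i$, with sum $W$, on a set of agents having $h_i+d_i\le\ell_*$.

For anchor calls, take $\ell_*=T_2$ and $w_i=1/(h_i+\tau)$ on all such agents. Then $W\ell_*\ge\kappa^2/\varepsilon$.

For inner calls, take $\ell_*=T_1+\kappa\tau$. Split the agents counted in $n_1(T_1)$ into two groups, and keep one that contributes at least half of that sum.

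- *Group I* has $\max\{h_i,d_i\}>\tau$. Take $w_i=1/(h_i+\tau)$, and note that $h_i+\min\{d_i,\tau\}\ge(h_i+\tau)/2$.
- *Group II* has $h_i,d_i\le\tau$. Take $w_i=1/(h_i+d_i)$.

In both cases $W\ell_*\ge\kappa/(4\varepsilon)$.

Call an iteration *bad* if, for either the anchor or the inner weights, untimely agents carry more than half of the weight. There are at most $8T/A=T/64$ bad iterations.

Consider a completed window of length $\ell\ge C_1\ell_*$ with at most $\ell/4$ bad iterations, where $C_1$ is a large constant. Its last three quarters contain at least $\ell/2$ good iterations. At these iterations, the messages of timely weighted agents are records, because $\ell/4-A\ell_*\ge\tau$.

Give these iterations equal mass. Divide the mass of each among its timely agents in proportion to $w_i$, and add up the masses of repeated records. Each iteration receives at most $2/\ell$, of which agent $i$ receives at most $4w_i/(W\ell)$.

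A timely agent reports from $\tau$ given consecutive sampling times in at most $\tau+Ah_i$ iterations. It reports on a given broadcast in at most $1+A(h_i+d_i)$ iterations. For anchor calls and for Group I, this yields $\omega_1\le4A/(W\ell)$. For Group II it yields

$$\omega_2\le\frac{4(A+1)}{W\ell},\qquad\omega_1,\omega_3\le\frac{2(2A+1)\tau}{\ell}.$$

For large $C_1$, the window is therefore accepted if it has the appropriate type: interleaved for Group II, and plain otherwise.

Now take any call begun by time $T$, and let $\ell$ be the length of the last window it has started. The call has used at most $4\ell$ iterations. If $\ell\ge2C_1\ell_*$, a window of the appropriate type and length $\ell/2$ was rejected, so it contained more than $\ell/8$ bad iterations. Each call thus uses at most $8C_1\ell_*$ iterations plus $32$ times its number of bad iterations.

The total time used is at most $8C_1\sum\ell_*+T/2$, where the sum runs over all calls. Since $\sum\ell_*=O((\Gamma+\kappa^2\tau)\log(1/\varepsilon))$, this is less than $T$ for large $C$. ∎

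**Conclusion of the proof.** Let $x^+$ be the result of (2). The two projection inequalities, followed by Young's inequality, give

$$\|x^+-\theta^*\|^2\le\|x-\theta^*\|^2-\|y-x\|^2+\tfrac12\langle\hat g(y),y-\theta^*\rangle+\tfrac1{16}\|\hat g(y)-\hat g(x)\|^2 .$$

Write $\Delta_p=\mathbb E\|p-\theta^*\|^2$ and $Z=\mathbb E\|y-x\|^2$. Assumptions 1–2 and Lemma 4 imply

$$\mathbb E\langle\hat g(y),y-\theta^*\rangle\le-\frac{3\Delta_y}{4\kappa}+\frac\varepsilon{100\kappa},$$

$$\mathbb E\|\hat g(y)-\hat g(x)\|^2\le3Z+\frac{6(\varepsilon+\Delta_x+\Delta_y+2\Delta_a)}{100\kappa}.$$

Substituting, and using $Z+\Delta_y\ge\Delta_x/2$, we obtain

$$\Delta_{x^+}\le\Delta_x-\frac{Z+\Delta_y}{4\kappa}+\frac{3\Delta_x}{800\kappa}+\frac{\varepsilon+\Delta_a}{100\kappa}\le\Big(1-\frac1{10\kappa}\Big)\Delta_x+\frac{\varepsilon+\Delta_a}{100\kappa}.$$

An epoch therefore ends with error at most $e^{-2}\Delta_a+(\varepsilon+\Delta_a)/10\le\Delta_a/4+\varepsilon/10$. The initial error is at most one, so the final error is at most $\varepsilon/2+2\varepsilon/15<\varepsilon$. Lemma 5 bounds the running time. ∎

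## VI. Proof of Corollary 1

Definition 1 gives $T_2(d)\le T_2(1)+d$. Since $h_i+\min\{d,\tau\}\le\min\{d,\tau\}(h_i+1)$, it also gives $T_1(d)\le\min\{d,\tau\}T_1(1)+d$. Together with $T_1(d)\le T_2(d)$, these prove (i).

For (ii), direct evaluation gives

$$T_1=\max\Big\{h+d,\frac{(h+\min\{d,\tau\})\kappa}{N\varepsilon}\Big\},\qquad T_2=\max\Big\{\tau,\,h+d,\frac{(h+\tau)\kappa^2}{N\varepsilon}\Big\}.$$

For (iii), only the fast agent contributes to $n_1(t)$ when $t\le Q$. Hence $T_1(d)\ge\min\{Q,\min\{d,\tau\}\kappa/\varepsilon\}$, and Theorem 1 gives the lower bound. Conversely, $T_1(1)\le2\kappa/\varepsilon$ and $T_2(1)\le2Q$, so $\Gamma(1)\le4Q$. Both $\kappa d$ and $\kappa^2\tau$ are at most $Q$, so (i) and Theorem 2 give the upper bound. ∎

## VII. Conclusion and Future Work

Under Markovian sampling, instantaneous broadcasts can be worth a factor $\min\{d,\tau,\kappa\}$ in iteration complexity, up to a logarithm. We do not know whether the logarithm in Theorem 2 can be removed, and our bounds need not match when $\Gamma<\kappa^2\tau$. The operator behind the term $\kappa T_1$ is nonlinear and is only shown to satisfy the one-point condition of Assumption 1, so linear problems such as TD learning may admit better rates. Protocols in which an agent can evaluate one sample at several points also remain to be studied.
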